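# Calmness around a point is decided by linearization for tame mappings and $\mathcal C^1$ disjunctive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calmness modulus of a set-valued mapping may differ from that of its graphical derivative. We prove that the two moduli nevertheless have the same upper limit along the graph in two settings. The first is that of mappings whose graph is locally closed and definable in an o-minimal structure. The second is that of $\mathcal C^1$-systems $f(x)-b\in\Gamma$, where $\Gamma$ is a finite union of convex polyhedra and all of $b$ is perturbed. For these systems the upper limit is finite if and only if finitely many constant rank conditions hold, and it is then given by a point-based formula. This determines exactly how far Robinson's theorem on polyhedral multifunctions extends to them. We derive an analogous characterization and formula for the optimal set mapping of convex programs with definable $\mathcal C^2$ data and a Slater point, without uniqueness of solutions or multipliers. A $\mathcal C^\infty$ example shows that the identity can fail outside the two settings.

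## 1. Introduction

Our basic model is the parameterized system

$$\sigma(b):=\{f(x)-b\in\Gamma\},$$

in which:

- $x\in\mathbb R^n$ is the decision vector and $b\in\mathbb R^m$ is the parameter. Both spaces carry arbitrary norms.
- $f:\mathbb R^n\to\mathbb R^m$ is of class $\mathcal C^1$, with Jacobian $Df$.
- $\Gamma\subset\mathbb R^m$ is closed and possibly nonconvex. For $\Gamma=\mathbb R^m_-$ one obtains the inequality systems of Cánovas, Henrion, López and Parra [CHLP'16].

A set is *polyhedral* if it is a finite union of convex polyhedra. When $\Gamma$ is polyhedral, the system is called *disjunctive*. Complementarity, vanishing and cardinality constraints are of this kind. The feasible set mapping is

$$\mathcal F(b):=\{x\in\mathbb R^n:\ f(x)-b\in\Gamma\}.\tag{1}$$

Since we also treat optimal sets, we give the definitions for a general mapping $\mathcal M:\mathbb R^m\rightrightarrows\mathbb R^n$. A prime denotes transposition, $T_C(x)$ is the contingent cone, and $0/0:=0$.

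**Definition.** The *calmness modulus* of $\mathcal M$ at $(\bar b,\bar x)\in\operatorname{gph}\mathcal M$ is

$$\operatorname{clm}\mathcal M(\bar b,\bar x):=\limsup_{\operatorname{gph}\mathcal M\ni(b,x)\to(\bar b,\bar x)}\frac{d(x,\mathcal M(\bar b))}{\|b-\bar b\|},$$

and $\mathcal M$ is *calm* there if this number is finite. The *graphical derivative* $D\mathcal M(\bar b,\bar x)$ is the mapping whose graph is $T_{\operatorname{gph}\mathcal M}(\bar b,\bar x)$. Its calmness modulus at the origin is the *linearized modulus*

$$\operatorname{dclm}\mathcal M(\bar b,\bar x):=\sup\Big\{\frac{d(h,D\mathcal M(\bar b,\bar x)(0))}{\|v\|}:\ h\in D\mathcal M(\bar b,\bar x)(v)\Big\}.$$

**Definition.** We write $\overline{\operatorname{clm}}\,\mathcal M(\bar b,\bar x)$ and $\overline{\operatorname{dclm}}\,\mathcal M(\bar b,\bar x)$ for the upper limits of these moduli as $(b,x)\to(\bar b,\bar x)$ in $\operatorname{gph}\mathcal M$, the nominal point included. We say that $\mathcal M$ is *calm around* $(\bar b,\bar x)$ if $\overline{\operatorname{clm}}\,\mathcal M(\bar b,\bar x)<+\infty$.

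The following standard fact (compare [HO'05]) is our point of departure.

**Proposition 1.** *If $\mathcal M$ is calm at $(b,x)$, then*

$$d(h,T_{\mathcal M(b)}(x))\le\operatorname{clm}\mathcal M(b,x)\,\|v\|\quad\text{whenever }h\in D\mathcal M(b,x)(v),\tag{2}$$

*and the Abadie condition $D\mathcal M(b,x)(0)=T_{\mathcal M(b)}(x)$ holds. In all cases, $\operatorname{dclm}\mathcal M\le\operatorname{clm}\mathcal M$.*

*Proof.* Let $x+t_kh_k\in\mathcal M(b+t_kv_k)$, with $t_k\downarrow0$ and $(v_k,h_k)\to(v,h)$. There are $x_k\in\mathcal M(b)$ with

$$\|x+t_kh_k-x_k\|\le t_k\big(\operatorname{clm}\mathcal M(b,x)\|v\|+o(1)\big).$$

Any cluster point of $(x_k-x)/t_k$ gives (2). The case $v=0$ gives $D\mathcal M(b,x)(0)\subset T_{\mathcal M(b)}(x)$, and the reverse inclusion is trivial. ∎

**Remarks**

- Calmness around a point asks for a common constant, but the neighborhoods may depend on the point. Robinson [Ro'81] proved that every mapping with polyhedral graph has this property. It is stronger than calmness at the point.
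- The graph of $\mathcal F$ is a $\mathcal C^1$-diffeomorphic image of $\mathbb R^n\times\Gamma$. Hence, without any constraint qualification,
$$D\mathcal F(b,x)(v)=\{h:\ Df(x)h-v\in T_\Gamma(f(x)-b)\}.\tag{3}$$
So $\operatorname{dclm}\mathcal F$ is the modulus of the linearized system.

## 2. Antecedents and main goals

- For linear inequalities, $\operatorname{clm}\mathcal F$ has a point-based expression [CLPT'14]. The paper [CHLP'16] gives one for the optimal set mapping of a linear program. For $\mathcal C^1$ inequalities it obtains only bounds, through outer limits of subdifferentials.
- These bounds were sharpened in [LMY'18] and [ERS'19], where examples show that the linearized modulus can be too small even for convex inequalities. Second-order formulae for convex $\mathcal C^2$ inequalities are proposed in [Ca'26].
- Graphical derivatives characterize the Aubin property and isolated calmness [DR'14, Chapter 4], as well as isolated calmness around a point [GO'23]. The first-order characterizations of non-isolated calmness that we know require convexity or a substitute for it, such as subsmoothness or the lower-$\mathcal C^1$ property [Li'97, ZN'10, LMY'18].
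- For mappings with convex graph and closed values, the supremum of the calmness moduli is the Hoffman constant [CCP'22]. In the convex polyhedral case it is a maximum over tangent cones [PVZ'21]. For nonlinear equations and inequalities, constant rank conditions are known to be sufficient for error bounds [AHSS'12, MM'22].

**Example 1.** Let $\mathcal F(b)=\{x\in\mathbb R:x^2\le b\}$. At $(0,0)$ the linearized modulus is $0$, although $\mathcal F$ is not calm. At $(x^2,x)$ with $x\neq0$, however, the linearized modulus is $1/(2|x|)$. The nearby linearizations detect the failure.

Our main goal is to show that the nearby linearizations detect it in general, and with the exact constant:

$$\overline{\operatorname{clm}}\,\mathcal M(\bar b,\bar x)=\overline{\operatorname{dclm}}\,\mathcal M(\bar b,\bar x).\tag{4}$$

Theorem 2 proves (4) for locally closed definable graphs. Theorems 3 and 4 prove it for $\mathcal C^1$ disjunctive systems and compute its value. Theorem 5 computes the value for the optimal set mapping of a convex program with definable $\mathcal C^2$ data and a Slater point. Example 3 shows that (4) is false in general.

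We do not claim a formula for the modulus at a single point. What (4) gives for it is

$$\operatorname{dclm}\mathcal M(\bar b,\bar x)\le\operatorname{clm}\mathcal M(\bar b,\bar x)\le\overline{\operatorname{dclm}}\,\mathcal M(\bar b,\bar x),$$

with equalities wherever the linearized modulus is upper semicontinuous.

## 3. Upper limits of calmness moduli

Fix an o-minimal structure on the real field. Examples are the semialgebraic sets and the globally subanalytic sets. The latter include the graphs of analytic functions restricted to compact boxes.

**Definition.** $\mathcal M$ is *tame at* $(\bar b,\bar x)$ if $\operatorname{gph}\mathcal M\cap W$ is closed and definable for some compact box $W$ centered at $(\bar b,\bar x)$ with nonempty interior.

We use curve selection, definable choice, $\mathcal C^1$ cell decomposition, and the fact that definable functions of one variable are piecewise $\mathcal C^1$ and monotone [DM'96]. We also use Ioffe's Sard theorem [Io'07], which we state for the inverse mapping.

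> **(S)** If $\mathcal N:\mathbb R^d\rightrightarrows\mathbb R^n$ has a closed definable graph, then for all $u$ outside a definable set of dimension less than $d$, $\mathcal N$ has the Aubin property at $(u,x)$ for every $x\in\mathcal N(u)$.

At such a point $\mathcal N$ is calm, and $d(x,\mathcal N(\tilde u))\to0$ as $\tilde u\to u$.

**Theorem 2.** *If $\mathcal M$ is tame at $(\bar b,\bar x)\in\operatorname{gph}\mathcal M$, then (4) holds. In particular, $\mathcal M$ is calm around $(\bar b,\bar x)$ if and only if its linearized moduli are bounded near that point.*

*Proof.* Let $W=V\times U$ be a box as in the definition. Put $G:=\operatorname{gph}\mathcal M\cap W$ and $G^\circ:=G\cap\operatorname{int}W$. The box can be taken arbitrarily small. By Proposition 1, it therefore suffices to prove that

$$\operatorname{dclm}\mathcal M\le\kappa<+\infty\ \text{ on }G^\circ\quad\Longrightarrow\quad\operatorname{clm}\mathcal M\le\kappa\ \text{ on }G^\circ .$$

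Both moduli are local, so we may assume that $\operatorname{gph}\mathcal M=G$. Every norm is within a factor $1+\varepsilon$ of a polyhedral norm, so we may also assume that the norms are definable.

*Step 1.* Let $Y\subset\mathbb R^m$ be definable, and suppose that $\mathcal M$ is calm at every $(b,x)\in G^\circ$ with $b\in Y$. We claim that, for every $(b_0,x_0)\in G^\circ$, whether or not $b_0\in Y$,

$$\limsup_{G\ni(b,x)\to(b_0,x_0),\ b\in Y}\frac{d(x,\mathcal M(b_0))}{\|b-b_0\|}\le\kappa.\tag{5}$$

Suppose not. Curve selection gives $K>\kappa$ and a continuous definable arc $(b(t),x(t))\in G^\circ$, $0\le t\le\tau$, starting at $(b_0,x_0)$, such that

$$b(t)\in Y,\qquad d(x(t),\mathcal M(b_0))>K\|b(t)-b_0\|\qquad(0<t\le\tau).\tag{6}$$

Then $b(t)\ne b_0$ for $t>0$, and after shortening and reparameterizing the arc we have $\|b(t)-b_0\|=t$. Each coordinate of $\dot b(t)$ has a limit in $[-\infty,+\infty]$ as $t\downarrow0$. By the mean value theorem it is also the limit of that coordinate of $(b(t)-b_0)/t$. Hence $\|\dot b(t)\|\to1$.

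By (S), the mapping $s\mapsto\mathcal M(b(s))$ has only finitely many exceptional parameters. We decrease $\tau$ so that there are none in $(0,\tau)$, and so that $b$ is $\mathcal C^1$ with $\kappa\|\dot b\|\le K$ on this interval.

Choose $r>0$ such that the closed ball of center $x_0$ and radius $2r$ lies in $\operatorname{int}U$. Fix $t\in(0,\tau)$ with $\|x(t)-x_0\|<r$ and $Kt<r$, and define

$$\rho(s):=d\big(x(t),\mathcal M(b(s))\big),\qquad0\le s\le t.$$

The function $\rho$ is lower semicontinuous because $G$ is compact. It is upper semicontinuous on $(0,t]$ by the Aubin property, and $\rho(t)=0$. Let $z(s)\in\mathcal M(b(s))$ be a definable choice of nearest point to $x(t)$. Outside a finite set, both $z$ and $\rho$ are $\mathcal C^1$.

Take $s\in(0,t)$ outside this set with $\rho(s)<r$. Then $(b(s),z(s))\in G^\circ$ and $\dot z(s)\in D\mathcal M(b(s),z(s))(\dot b(s))$. So there is $w\in D\mathcal M(b(s),z(s))(0)$ with $\|\dot z(s)-w\|\le K$. Since $b(s)\in Y$, Proposition 1 shows that $w$ is tangent to $\mathcal M(b(s))$. Thus $\mathcal M(b(s))$ contains points $z(s)+\eta_jw+o(\eta_j)$ with $\eta_j\downarrow0$. Comparing them with $z(s+\eta_j)$ gives

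$$\rho(s)\le\rho(s+\eta_j)+K\eta_j+o(\eta_j),$$

and so $\dot\rho(s)\ge-K$.

Let $(s_0,t]$ be the largest interval of this form on which $\rho<r$. Integration gives $\rho(s)\le K(t-s)$ on it. As $Kt<r$, continuity forces $s_0=0$. Lower semicontinuity then gives $\rho(0)\le Kt$, which contradicts (6).

*Step 2.* We show that $\mathcal M$ is calm at every point of $G^\circ$. Let $E$ be the definable set of those $b$ for which $\mathcal M$ fails to be calm at some $(b,x)\in G^\circ$, and suppose that $E\ne\emptyset$.

There is $b_0\in E$ such that the restriction of $\mathcal M$ to $E$ is calm at $(b_0,x)$ for every $x\in\mathcal M(b_0)$. Indeed, if $d:=\dim E=0$, any point of $E$ will do. If $d>0$, cell decomposition gives a definable $\mathcal C^1$ embedding $\varphi:[0,1]^d\to E$ that maps the open cube onto a relatively open subset of $E$. We apply (S) to $\mathcal M\circ\varphi$ and take $b_0=\varphi(u_0)$, with $u_0$ a nonexceptional point of the open cube.

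Now let $(b_0,x_0)\in G^\circ$. Near this point the quotient in (5) is bounded for $b\in E$, by the choice of $b_0$. It is also bounded for $b\notin E$, by Step 1 with $Y=\mathbb R^m\setminus E$. So $\mathcal M$ is calm at every such $(b_0,x_0)$, which contradicts $b_0\in E$.

*Step 3.* By Step 2 we may take $Y=\mathbb R^m$ in Step 1. Then (5) is the required inequality. ∎

**Remarks**

- Integrating calmness estimates along a path is an old device; see [Li'94]. Here calmness is not known in advance, and Step 2 supplies it.
- The proof uses no convexity, regularity or isolatedness. By (3), the theorem applies to (1) whenever $f$ and $\Gamma$ are locally definable. This covers semidefinite, conic complementarity and rank constraints with analytic data.

## 4. The nonlinear differentiable case

We now allow arbitrary $\mathcal C^1$ data and look for a point-based value of (4). It is convenient to start with

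$$\mathcal G(b):=\{z\in\Omega:\ \Phi(z)=b\},$$

where $\Omega\subset\mathbb R^p$ is polyhedral and $\Phi\in\mathcal C^1(\mathbb R^p,\mathbb R^m)$. This format includes canonically perturbed KKT systems and variational inequalities over polyhedra. Fix $\bar z\in\Omega$, and put $\bar b:=\Phi(\bar z)$ and $A:=D\Phi(\bar z)$.

For a polyhedral cone $T$ and a matrix $B$, define

$$\mathcal T(T):=\{T_T(w):w\in T\},\qquad L_T:=\{w:T+\mathbb Rw=T\},\qquad\gamma(B,T):=\sup_{h\in T}\frac{d(h,T\cap\ker B)}{\|Bh\|}.$$

Hoffman's lemma, applied to each convex piece, shows that $\gamma(B,T)$ is finite. We use the following elementary facts.

- Near any of its points $z$, a polyhedral set coincides with $z$ plus its tangent cone at $z$.
- The family $\mathcal T(T)$ is finite. If $S=T_T(w)$, then $\mathcal T(S)\subset\mathcal T(T)$ and $L_S\supset L_T+\mathbb Rw$.
- The family $\mathcal T:=\mathcal T(T_\Omega(\bar z))$ consists of the cones $T_\Omega(z)$ with $z$ near $\bar z$, and each of them occurs arbitrarily close to $\bar z$.
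- $\operatorname{dclm}\mathcal G(\Phi(z),z)=\gamma(D\Phi(z),T_\Omega(z))$.

**Definition.** A cone $T\in\mathcal T$ is *one-sided* if there is $\mu\in\mathbb R^m$ with $\mu'Ah<0$ for all $h\in T\setminus L_T$. In particular, subspaces are one-sided. Condition **(CR)** holds if

$$\dim D\Phi(z)L_T=\dim AL_T\tag{7}$$

for every one-sided $T\in\mathcal T$ and every $z\in\Omega$ near $\bar z$ with $T_\Omega(z)=T$. Condition **(CR⁺)** holds if (7) is true for every one-sided $T\in\mathcal T$ and every $z\in\mathbb R^p$ near $\bar z$.

**Theorem 3.** *Let $\kappa:=\max_{T\in\mathcal T}\gamma(A,T)$.*

*(i) If (CR) fails, then $\overline{\operatorname{clm}}\,\mathcal G(\bar b,\bar z)=\overline{\operatorname{dclm}}\,\mathcal G(\bar b,\bar z)=+\infty$.*

*(ii) If (CR) holds, then $\overline{\operatorname{dclm}}\,\mathcal G(\bar b,\bar z)=\kappa$.*

*(iii) If (CR⁺) holds, or if (CR) holds and $\Phi$ is definable near $\bar z$, then also $\overline{\operatorname{clm}}\,\mathcal G(\bar b,\bar z)=\kappa$.*

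The proof rests on three lemmas, in which $|\cdot|$ and $d_2$ refer to the Euclidean norm. The first shows that the rank cannot jump on a one-sided cone.

**Lemma 1.** *Let $T\in\mathcal T$ be one-sided, $A_k\to A$ and $\sup_k\gamma(A_k,T)<+\infty$. Then $\dim A_kL_T=\dim AL_T$ for all large $k$.*

*Proof.* Write $L:=L_T=N\oplus C$, with $N:=L\cap\ker A$. If the assertion fails, we may assume that $\dim A_kL>\dim C$ for all $k$.

The subspaces $A_kC$ converge to $AC=AL$. Let $\Pi_k$ and $\Pi$ be the orthogonal projections onto $(A_kC)^\perp$ and $(AL)^\perp$, and put $B_k:=\Pi_kA_k$. Then $B_k\to\Pi A$, and $B_k$ vanishes on $C$ but not on $N$. Choose a unit vector $u_k\in N$ that maximizes $\varepsilon_k:=|B_ku_k|>0$. The norm of $B_k$ on $L$ is $O(\varepsilon_k)$.

We have $\pm u_k\in T$ and $A_ku_k\to0$. By hypothesis there are $h_k^\pm\in T\cap\ker A_k$ with $h_k^\pm=\pm u_k+o(1)$. Decompose $h_k^\pm=l_k^\pm+w_k^\pm$, with $l_k^\pm\in L$ and $w_k^\pm\in T\cap L^\perp$. Then $l_k^\pm=\pm u_k+o(1)$, and $B_kh_k^\pm=0$ gives

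$$B_kw_k^\pm=\mp B_ku_k+o(\varepsilon_k).\tag{8}$$

We claim that $w_k^\pm=o(\varepsilon_k)$. This is trivial if $T=L$. Otherwise the vector $\mu$ in the definition is orthogonal to $AL$, because $T\setminus L$ is invariant under translation by $L$. Hence $\mu'B_k\to\mu'A$. By compactness there is $c>0$ such that $\mu'B_kw\le-c|w|$ on $T\cap L^\perp$ for large $k$. Adding the two relations (8) and multiplying by $\mu'$ proves the claim.

Now (8) yields $\varepsilon_k=o(\varepsilon_k)$, which is absurd. ∎

The second lemma shows that one-sided cones account for every obstruction to solving $Ah=v$ in $T$.

**Lemma 2.** *Let $T\in\mathcal T$.*

*(a) For every $v\in\mathbb R^m$,*
$$d_2(v,AT)\le\max\{d_2(v,AL_S):\ S\in\mathcal T(T)\text{ one-sided}\}.$$

*(b) For every $q\in AT$ there is $h\in T$ with $Ah=q$ and $\|h\|\le\kappa\|q\|$.*

*Proof.* (a) By continuity, we may assume that distinct members of the finite family $\{AL_S:S\in\mathcal T(T)\}$ give distinct orthogonal projections of $v$. This excludes only finitely many proper subspaces.

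Let $q$ be a Euclidean nearest point to $v$ in the closed set $AT$, and put $\mu:=v-q$. Among the points $w\in T$ with $Aw=q$, choose one for which $S:=T_T(w)$ has $L_S$ of largest dimension. Optimality of $q$ gives $\mu'A\le0$ on $S$, so $\mu\perp AL_S$. Also $q=Aw\in AL_S$. Thus $q$ is the projection of $v$ onto $AL_S$, and $d_2(v,AT)=d_2(v,AL_S)$.

It remains to show that $S$ is one-sided. Let $h\in S$ satisfy $\mu'Ah=0$, and put $S_1:=T_S(h)$. Since $h$ maximizes $\mu'A$ on $S$, we have $\mu\perp AL_{S_1}$. As $AL_{S_1}\supset AL_S$, the projection of $v$ onto $AL_{S_1}$ is again $q$. Hence $AL_{S_1}=AL_S$, and so $Ah=Al$ for some $l\in L_S$.

For small $t>0$, the point $w+t(h-l)$ lies in $T$ and is mapped to $q$. Its tangent cone is $T_S(h-l)$, whose lineality space contains $L_S+\mathbb R(h-l)$. The choice of $w$ forces $h\in L_S$.

(b) Let $h$ have least norm in $\{h\in T:Ah=q\}$. Since $-h\in T_T(h)$, there is $w\in T_T(h)\cap\ker A$ with $\|h+w\|\le\kappa\|q\|$. For small $t>0$, the point $h+tw$ is also a solution in $T$. Therefore

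$$\|h\|\le\|h+tw\|\le(1-t)\|h\|+t\kappa\|q\|.\qquad∎$$

**Lemma 3.** *For each $K>\kappa$ there is $\delta>0$ with the following property. Let $T\in\mathcal T$, and let $\Psi$ map a closed ball $\mathbb B$ centered at $0\in\mathbb R^p$ into $\mathbb R^m$, with $\Psi(0)=0$. Assume that:*

*(a) $\Psi-A$ is $\delta$-Lipschitz on $\mathbb B$;*

*(b) $d(\Psi(w),AL_S)\le\delta\|\Psi(w)\|$ for all one-sided $S\in\mathcal T(T)$ and all $w\in L_S\cap\mathbb B$.*

*Then $d(w,T\cap\Psi^{-1}(0))\le K\|\Psi(w)\|$ for all $w\in T$ near $0$.*

*Proof.* Lemma 2(a) holds for the given norm after multiplying its right-hand side by a constant $c$ that depends only on the norm. Choose $\delta$ so small that, with $\kappa_1:=\kappa(1+c\delta)$,

$$K(1-c\delta-\delta\kappa_1)>\kappa_1.$$

Given $w\in T$ near $0$, let $u$ minimize $K\|\Psi(u)\|+\|u-w\|$ over $T\cap\mathbb B$. Then $\|u-w\|\le K\|\Psi(w)\|$, so $u\in\operatorname{int}\mathbb B$. It suffices to show that $\Psi(u)=0$.

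Suppose that $r:=\|\Psi(u)\|>0$. We have $u\in L_S$ for every $S\in\mathcal T(T_T(u))$. By assumption (b) and Lemma 2, applied to $T_T(u)$, there is $h\in T_T(u)$ with

$$\|Ah+\Psi(u)\|\le c\delta r,\qquad\|h\|\le\kappa_1r.$$

For small $t>0$ we have $u+th\in T\cap\mathbb B$, and assumption (a) gives

$$\|\Psi(u+th)\|\le r-tr(1-c\delta-\delta\kappa_1).$$

The term $\|u-w\|$ increases by at most $t\kappa_1r$. So the objective decreases strictly, a contradiction. ∎

*Proof of Theorem 3.* (i) Since $\mathcal T$ is finite, there are a one-sided cone $T$ and points $z_k\to\bar z$ with $T_\Omega(z_k)=T$ at which (7) fails. By Lemma 1, the numbers $\gamma(D\Phi(z_k),T)$ are unbounded. Proposition 1 completes the argument.

(ii) Given $T\in\mathcal T$, take $z_k\to\bar z$ with $T_\Omega(z_k)=T$. Cluster points of sequences $h_k\in T\cap\ker D\Phi(z_k)$ lie in $T\cap\ker A$. Hence $\gamma(A,T)\le\liminf_k\gamma(D\Phi(z_k),T)$, which proves "$\ge$".

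For the converse, fix $K>\kappa$ and take $\delta$ from Lemma 3. For a one-sided $S$, let $C_S$ be a complement of $L_S\cap\ker A$ in $L_S$. If $B$ is close enough to $A$ and $\dim BL_S\le\dim AL_S$, then $BL_S=BC_S$. Since $A$ is injective on $C_S$, it follows that

$$d(v,AL_S)\le\tfrac\delta2\|v\|\quad\text{for all }v\in BL_S.\tag{9}$$

Let $z\in\Omega$ be near $\bar z$, and put $T:=T_\Omega(z)$ and $B:=D\Phi(z)$. Every one-sided $S\in\mathcal T(T)$ is the tangent cone to $\Omega$ at points converging to $z$. So (CR) and lower semicontinuity of the rank give $\dim BL_S\le\dim AL_S$. By (9), Lemma 3 applies to $\Psi=B$, and homogeneity gives $\gamma(B,T)\le K$.

(iii) The definable case follows from (ii) and Theorem 2. Assume (CR⁺). Keep the above notation and put $\Psi(w):=\Phi(z+w)-\Phi(z)$. Assumption (a) of Lemma 3 holds on a small ball.

For each one-sided $S$, the restriction of $\Psi$ to $L_S$ has constant rank near $0$. By the rank theorem, it maps a neighborhood of $0$ into a $\mathcal C^1$ submanifold whose tangent space at $0$ is $BL_S$. Thus $d(\Psi(w),BL_S)=o(\|\Psi(w)\|)$ as $w\to0$ in $L_S$. Together with (9), this gives assumption (b) on a small ball. Therefore $\operatorname{clm}\mathcal G(\Phi(z),z)\le K$ for all $z\in\Omega$ near $\bar z$. The reverse inequality follows from (ii) and Proposition 1. ∎

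For the system $\sigma(b)$ the two rank conditions coincide, and the result becomes a complete characterization.

**Theorem 4.** *Let $f$ be $\mathcal C^1$, let $\Gamma$ be polyhedral, and let $(\bar b,\bar x)\in\operatorname{gph}\mathcal F$. Put $\mathcal T_\Gamma:=\mathcal T(T_\Gamma(f(\bar x)-\bar b))$. Then (4) holds for $\mathcal F$, and the following are equivalent:*

*(i) $\mathcal F$ is calm around $(\bar b,\bar x)$.*

*(ii) The dimension of $\operatorname{Im}Df(x)+L_T$ is constant near $\bar x$ for every $T\in\mathcal T_\Gamma$ that admits a vector $\mu$ with*
$$Df(\bar x)'\mu=0\quad\text{and}\quad\mu'y<0\ \text{ for all }y\in T\setminus L_T.$$

*In that case,*

$$\overline{\operatorname{clm}}\,\mathcal F(\bar b,\bar x)=\max_{T\in\mathcal T_\Gamma}\ \sup_{h\in\mathbb R^n}\frac{d\big(h,Df(\bar x)^{-1}(T)\big)}{d\big(Df(\bar x)h,T\big)}.\tag{10}$$

*Proof.* Apply Theorem 3 with $\Omega=\mathbb R^n\times\Gamma$, $\Phi(x,y)=f(x)-y$ and the norm $\|x\|+\eta\|y\|$, where $\eta>0$. The one-sided cones are the sets $\mathbb R^n\times T$ with $T$ as in (ii). Moreover,

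$$D\Phi(x,y)(\mathbb R^n\times L_T)=\operatorname{Im}Df(x)+L_T$$

does not depend on $y$, while $T_\Omega(x,y)$ does not depend on $x$. So (CR), (CR⁺) and (ii) are the same condition.

If $\ell$ is a Lipschitz constant of $f$ near $\bar x$, then at corresponding nearby points

$$\operatorname{clm}\mathcal F\le\operatorname{clm}\mathcal G\le(1+\eta\ell)\operatorname{clm}\mathcal F+\eta.$$

The same inequalities relate the linearized moduli. They also relate the supremum in (10) to $\gamma(A,\mathbb R^n\times T)$. Let $\eta\downarrow0$. ∎

**Remark.** For affine $f$, condition (ii) is automatic, in agreement with [Ro'81]. For $\Gamma=\mathbb R^m_-$, the cones in $\mathcal T_\Gamma$ correspond to subsystems of active inequalities. Condition (ii) then says that every such subsystem satisfies the constant rank condition CRSC of [AHSS'12], and each supremum in (10) is evaluated by [CLPT'14, Theorem 4].

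For nonconvex $\Gamma$, the theorem cannot be recovered by treating the convex branches separately.

**Example 2.** Use maximum norms. Let $\Gamma=\{y\in\mathbb R^2_+:y_1y_2=0\}$ and $f(x)=(x_1,\theta(x))$ on $\mathbb R^2$, where $\theta(0)=0$, $\nabla\theta(0)=(a,0)'$ and $a\ne0$. At the origin, $\mathcal T_\Gamma$ consists of the two axes and $\Gamma$. The axes always satisfy the rank condition, and $\Gamma$ admits a vector $\mu$ exactly when $a<0$. Hence

$$\overline{\operatorname{clm}}\,\mathcal F(0,0)=\max\{1,1/|a|\}$$

if $a>0$, or if $a<0$ and $\theta$ is locally independent of $x_2$. Otherwise the value is $+\infty$. For $\theta(x)=x_1+x_2^2$ the value is $1$, although the branch $\{x_1\ge b_1,\ \theta(x)=b_2\}$ is not calm at the origin.

We next apply the theorem to general complementarity systems

$$g(x)\le0,\qquad e(x)=0,\qquad0\le G(x)\perp H(x)\ge0,$$

with $\mathcal C^1$ data, written in the form (1) with $\bar b=0$. At a feasible point $\bar x$, let $\mathcal E$ consist of the functions $e_i$, the $G_i$ with $H_i(\bar x)>0$, and the $H_i$ with $G_i(\bar x)>0$. Choose $\mathcal B\subset\mathcal E$ whose gradients at $\bar x$ form a basis of the span of those of $\mathcal E$. An index is *biactive* if $G_i(\bar x)=H_i(\bar x)=0$.

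Consider nontrivial linear relations among the gradients at $\bar x$ of $\mathcal B$, of the active $g_i$, and of the biactive $-G_i,-H_i$. Call such a relation *admissible* if the coefficients of the $g_i$ are nonnegative and the two coefficients of each biactive pair are both positive or have product zero. The condition MPEC-RCPLD of [GL'13] requires that, near $\bar x$:

- the gradients of $\mathcal E$ have constant rank;
- for each admissible relation, the gradients of $\mathcal B$ together with those occurring in the relation remain linearly dependent.

The error bounds we know under conditions of this type assume strict complementarity [GZL'14] or impose the condition on each branch [XY]. Neither assumption is needed.

**Corollary.** *For $\mathcal C^1$ data, MPEC-RCPLD at $\bar x$ implies that $\mathcal F$ is calm around $(0,\bar x)$ and that (10) holds.*

*Proof.* Let $T$ be a cone as in Theorem 4(ii). Then $L_T^\perp$ is the coordinate subspace corresponding to a family $\mathcal E\cup\mathcal E_1\cup\mathcal J$. Here $\mathcal E_1$ contains one member of each of some biactive pairs. The family $\mathcal J$ consists of both members $-G_i,-H_i$ of the remaining biactive pairs, together with some active $g_i$. We must show that the gradients of $\mathcal E\cup\mathcal E_1\cup\mathcal J$ have constant rank.

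Project the gradients of $\mathcal E_1\cup\mathcal J$ at $x$ onto the orthogonal complement of those of $\mathcal E$. The projected vectors depend continuously on $x$. Let $R(x)$ be their space of linear relations. The vector $\mu$ provides an element of $R(\bar x)$ that is positive on $\mathcal J$. So $R(\bar x)$ is spanned by relations that are nonnegative on $\mathcal J$. Each of these is a sum of relations of minimal support with conforming signs.

Every such minimal relation lifts to an admissible one, so its support remains dependent near $\bar x$. By minimality, it extends continuously to an element of $R(x)$. Thus $\dim R(x)\ge\dim R(\bar x)$ near $\bar x$. The opposite inequality always holds locally. ∎

The last example shows that definability cannot be dropped from Theorem 2 or from Theorem 3(iii), even for $\mathcal C^\infty$ data.

**Example 3.** With maximum norms and $z=(y,s,t)\in\mathbb R^2\times\mathbb R\times\mathbb R$, let

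$$\Omega:=\{s=0\}\cup\{y=0,\ s\ge0\}.$$

For $j\ge1$, put $t_j:=2^{-j}$, $\delta_j:=2^{-j^2}$ and $\tau_j(t):=4(t-t_j)/t_j$. Choose smooth functions $\chi$ and $\omega$ on $\mathbb R$ such that:

- $\chi=1$ on $[-\frac12,\frac12]$, and $\chi=0$ outside $(-1,1)$;
- $\omega(0)=-1$, $\omega(\tau)=1$ for $\frac12\le|\tau|\le1$, and $\omega=0$ outside $(-\frac65,\frac65)$.

The functions

$$\phi(t):=\sum_j\delta_j\,\omega(\tau_j(t)),\qquad\psi(u,t):=\sum_j\delta_j^{\,j}\,\chi(u/\delta_j)\,\chi(\tau_j(t))$$

are $\mathcal C^\infty$ and flat at $t=0$. Moreover, $\partial_t\psi=0$ wherever $u\ge\phi(t)$. Define

$$\Phi(y,s,t):=y+\big(s+\phi(t),\ \psi(s+\phi(t),t)\big).$$

At $\bar z=0$, the one-sided cones are $\{s=0\}$ and $\{y=0\}$. At the points where they occur, $D\Phi$ has rank $2$ on the first and rank $1$ on the second, as does $A$. So (CR) holds and $\overline{\operatorname{dclm}}\,\mathcal G(0,0)<+\infty$.

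On the other hand, $z_j:=(0,\delta_j,t_j)\in\Omega$ satisfies $\Phi(z_j)=(0,\delta_j^{\,j})$. A point of $\mathcal G(0)$ at distance less than $\delta_j$ from $z_j$ would have $s>0$, hence $y=0$ and $\psi(0,t)=0$. This is impossible for large $j$, since then $|\tau_j(t)|<\frac12$. Thus $d(z_j,\mathcal G(0))\ge\delta_j$, and $\mathcal G$ is not calm at $(0,0)$.

## 5. Optimal set mapping

We turn to the convex program under canonical perturbations,

$$\mathcal S(c,b):=\arg\min\{f_0(x)+c'x:\ f_i(x)\le b_i,\ i=1,\dots,m\},$$

with $\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$. Here $\|\cdot\|_*$ is the dual norm, and $d_*$ is the associated distance. Let $\bar x\in\mathcal S(\bar c,\bar b)$, with active index set $I$ and multiplier set $\Lambda$. Write $\mathcal L(x,\lambda):=f_0(x)+\sum_i\lambda_if_i(x)$.

For $J\subset I$, let $\Delta_J:=\{(x,\lambda):\lambda\ge0,\ \operatorname{supp}\lambda\subset J\}$. For $(x,\lambda)\in\Delta_J$, let $H:=\nabla^2_{xx}\mathcal L(x,\lambda)$, and let $A_J$ be the matrix with rows $\nabla f_i(x)'$, $i\in J$. Define

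$$K_J(x,\lambda):=\begin{pmatrix}H&A_J'\\A_J&0\end{pmatrix},\qquad N_J:=\ker H\cap\ker A_J,$$

$$p_J(h):=\max\{d_*(Hh,\operatorname{Im}A_J'),\ \|A_Jh\|_\infty\},\qquad\kappa_J(x,\lambda):=\sup_h\frac{d(h,N_J)}{p_J(h)}.$$

Since $H$ is positive semidefinite, the seminorm $p_J$ has kernel $N_J$, so $\kappa_J$ is finite. For the same reason, $\ker K_J=N_J\times\ker A_J'$.

**Theorem 5.** *Let $f_0,\dots,f_m$ be convex, of class $\mathcal C^2$, and definable near $\bar x$ (for instance, analytic). Assume that the nominal constraints have a Slater point. Then $\mathcal S$ is calm around $((\bar c,\bar b),\bar x)$ if and only if the following holds:*

*(R) whenever $\bar\lambda\in\Lambda$ and $\operatorname{supp}\bar\lambda\subset J\subset I$, the rank of $K_J$ is constant on a neighborhood of $(\bar x,\bar\lambda)$ in $\Delta_J$.*

*In that case,*

$$\overline{\operatorname{clm}}\,\mathcal S((\bar c,\bar b),\bar x)=\max\{\kappa_J(\bar x,\lambda):\ \lambda\in\Lambda,\ \operatorname{supp}\lambda\subset J\subset I\}.\tag{11}$$

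*Proof.* By the Slater condition, optimality near the nominal point is equivalent to the KKT conditions. The multipliers there are supported in $I$ and uniformly bounded, and they cluster in the compact set $\Lambda$. In particular, $\mathcal S$ is tame at the nominal point.

Let $\kappa^*$ be the supremum of $\limsup_k\kappa_J(x_k,\lambda_k)$ over all $J\subset I$ and all sequences in $\Delta_J$ that converge to a point of $\{\bar x\}\times\Lambda$. We show that the left-hand side of (11) equals $\kappa^*$, and then evaluate $\kappa^*$.

*Step 1: the lower bound.* Take such a sequence. For fixed $x$, the function $\kappa_J(x,\cdot)$ is lower semicontinuous, because $p_J$ varies continuously and $N_J$ is outer semicontinuous. We may therefore assume that $\operatorname{supp}\lambda_k=J$.

Write $(x,\lambda)=(x_k,\lambda_k)$. Put $c:=-\nabla_x\mathcal L(x,\lambda)$, and

$$b_i:=f_i(x)\ \ (i\in J),\qquad b_i:=f_i(x)+1/k\ \ (i\in I\setminus J),\qquad b_i:=\bar b_i\ \ (i\notin I).$$

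For large $k$, the point $((c,b),x)$ belongs to $\operatorname{gph}\mathcal S$, and it tends to the nominal point as $k\to\infty$.

Let $h\in\mathbb R^n$, and let $\mu$ be supported in $J$. For small $t>0$, the pair $(x+th,\lambda+t\mu)$ is a KKT pair after adjusting only $c$ and the components $b_i$, $i\in J$. Hence $h\in D\mathcal S((c,b),x)(u,v)$ for some $(u,v)$ of norm $\max\{\|Hh+A_J'\mu_J\|_*,\|A_Jh\|_\infty\}$.

Every $y\in\mathcal S(c,b)$ has the multiplier $\lambda$, so $\nabla_x\mathcal L(y,\lambda)=-c$ and $f_i(y)=b_i$ for $i\in J$. Thus $T_{\mathcal S(c,b)}(x)\subset N_J$. Now (2) gives $\kappa_J(x,\lambda)\le\operatorname{clm}\mathcal S((c,b),x)$.

*Step 2: the upper bound.* By Theorem 2 it suffices to bound the linearized moduli. Let $((c,b),x)\in\operatorname{gph}\mathcal S$ be near the nominal point, with active set $I_x\subset I$. Let $h\in D\mathcal S((c,b),x)(u,v)$.

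Along a sequence defining this tangent vector, we may assume that the multipliers have a common support $P\subset I_x$ and converge to a multiplier $\lambda$ at $((c,b),x)$. Expanding the KKT conditions, with all matrices evaluated at $(x,\lambda)$, gives

$$Hh+u\in\operatorname{Im}A_P',\qquad A_Ph=v_P,\qquad A_{I_x}h\le v_{I_x}.$$

So $h$ belongs to the polyhedron

$$Q:=\{w:\ Hw=Hh,\ A_Pw=v_P,\ A_{I_x}w\le v_{I_x}\}.$$

Its recession cone $Q_0$ is contained in $D\mathcal S((c,b),x)(0,0)$. Indeed, for $w\in Q_0$, the pair $(x+tw,\lambda)$ is a KKT pair for a parameter at distance $o(t)$ from $(c,b)$.

Let $w$ lie in a minimal face of $Q$, and put $J:=\{i\in I_x:\nabla f_i(x)'w=v_i\}\supset P$. That face is $w+N_J$, so $N_J\subset Q_0$. Also $p_J(w)\le\|(u,v)\|$. Consequently,

$$d(w,Q_0)\le\kappa_J(x,\lambda)\,\|(u,v)\|.$$

The point $h$ is a convex combination of such points $w$ plus an element of $Q_0$. It therefore satisfies the same estimate, with the maximum over $P\subset J\subset I_x$. This proves that $\overline{\operatorname{dclm}}\,\mathcal S((\bar c,\bar b),\bar x)\le\kappa^*$.

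*Step 3: the value of $\kappa^*$.* Fix $J$ and a sequence $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$ in $\Delta_J$. We omit $J$ and use the subscript $k$ for the objects at $(x_k,\lambda_k)$.

Suppose first that $\operatorname{rank}K_k=\operatorname{rank}K$. Since $\ker K=N\times\ker A'$ and both nullities are upper semicontinuous, each of them is eventually equal to its value at the limit. Hence $N_k\to N$ and $\operatorname{Im}A_k'\to\operatorname{Im}A'$. Each supremum defining $\kappa_J$ may be taken over the unit sphere of the orthogonal complement of the corresponding kernel. It follows that $\kappa_J(x_k,\lambda_k)\to\kappa_J(\bar x,\bar\lambda)$.

Conversely, suppose that $\kappa_J(x_k,\lambda_k)$ is bounded. Pass to a subsequence along which $\ker A_k\to M\subset\ker A$ and $N_k\to N_\infty\subset M\cap N$. If $h\in\ker A$ and $Hh\in M^\perp$, then $p_k(h)\to0$, and so $h\in N_\infty$. In particular, $N_\infty=N$.

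Given $w\in\ker A$, let $h$ minimize the nonnegative quadratic form $h'Hh$ over $w+M$. Then $Hh\in M^\perp$, so $h\in N_\infty\subset M$ and $w\in M$. Thus $M=\ker A$, and $\operatorname{rank}K_k=\operatorname{rank}K$ eventually along the subsequence.

Hence $\kappa^*=+\infty$ if (R) fails. If (R) holds, compactness of $\Lambda$ shows that $\kappa^*$ is the maximum in (11). ∎

**Remarks**

1. The sets $J$ in (11) are KKT index sets, as in [CHLP'16]. That paper uses the minimal ones to obtain the modulus of a linear program at one point. Non-minimal sets enter (11) because they occur as supports of multipliers at nearby parameters.
2. For linear and convex quadratic programs the matrices $K_J$ are constant, so (R) is automatic. The linearization of the KKT conditions in Step 2 is classical; see [KK'02].
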